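\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Sk}{Sk}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\Sec}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{The Price of Zero Phase: A Gain--Phase Law for Stable Inversion with Preview}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero phase error tracking removes the phase error of an approximate inverse and distorts its gain. We determine how much distortion is unavoidable for stable rational plants without imaginary-axis zeros, including non-square and singular ones. The inverses may differentiate the reference and must ignore its unreachable part. Suppose that preview $\tau$ permits an $\mathcal L_\infty$ error of at most $\sin\theta<1$. Lowering the phase error to $\phi<\theta$ at the same preview costs, in the worst case and up to logarithmic factors, a gain ripple of $N^{4(\theta-\phi)/\pi}$. Here $N$ is the number of right-half-plane zeros plus the sum of the Forney indices of the plant's image. With preview $(1+\rho)\tau$, $0<\rho\le1$, the worst ripple over all $N$ has exact order $\rho^{-4(\theta-\phi)/\pi}$. For a fixed plant and long preview, zero phase asymptotically at most doubles the error, and a numerical radius gives the exact factor.
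\end{abstract}

\section{Introduction}
Precision motion systems often know their reference in advance, and feedforward inversion turns this preview into accuracy. A non-minimum phase plant cannot be inverted exactly and stably with finite preview. The designer must therefore divide the remaining error between gain and phase.

Tomizuka's \textit{Zero Phase Error Tracking} (ZPET) of 1987 puts all of it into the gain \cite{tomizuka}. Torfs, De Schutter and Swevers widened the band in which the gain is accurate \cite{torfs}, and Funahashi and Yamada optimized the gain \cite{funahashi}. Closest to our question, Yamada \textit{et al.} minimized the largest gain error under the zero-phase constraint, for a given scalar discrete-time plant and a given preview \cite{yamada}. A separate line of work computes the value of preview when the phase is free \cite{chen2001,mirkin,middleton}.

Recently, K\"urk\c{c}\"u and Tomizuka took ZPET as the starting point for causal inversion of continuous-time multivariable plants \cite{kt}. They treat non-square and singular plants through the Smith form, Forney's minimal bases, and a splitting of the output into a reachable part and a residual. Their motivation is that cancelling the phase of unstable zeros is of little use unless the resulting gain distortion is also controlled.

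This suggests a question. \textit{If a plant can be inverted well with a given preview, how much gain distortion must be accepted to cancel the remaining phase error?} The designs above solve one of the two optimization problems for one plant at a time. We know of no comparison of the two optima that is uniform over plants, even in the scalar case. For stable plants without imaginary-axis zeros, and the inverses specified in Section~\ref{sec:problem}, we make three contributions.

\noindent 1) We reduce the question to one square inner matrix. Its degree $N$ counts the right-half-plane (RHP) zeros together with the Forney indices of the image.

\noindent 2) We show that passing from error $\sin\theta$ to phase error $\phi<\theta$ costs a worst-case gain ripple of $N^{4(\theta-\phi)/\pi}$, up to logarithmic factors. A fixed relative increase in preview removes the dependence on $N$, and we find the exact order of the remaining cost. The constants do not depend on the numbers of inputs and outputs.

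\noindent 3) For a fixed plant with $N\ge1$ and long preview, we show that the best zero-phase error is asymptotic to twice the best free-phase error measured in numerical radius.

The ideas behind 2) have scalar ancestors. The passage from bounded phase to power growth of the modulus underlies Zygmund's theorem on conjugate functions and the Helson--Szeg\H{o} theorem \cite{garnett}, and their use for bases of exponentials \cite{hnp}. The additional work here is to treat matrices without losing the exponent, to stay within the preview, and to force the loss with finitely many zeros. The scalar factor two in 3) has an analogue in real Carath\'eodory--Fej\'er approximation \cite{gt}.

Section~\ref{sec:prel} sets up the problem. Section~\ref{sec:main} proves the results, Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}
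\subsection{Algebraic and Analytic Preliminaries}
We write $\Hi$ for the bounded analytic matrix functions on $\Re s>0$ with $X(\bar s)=\overline{X(s)}$, and $\RH$ for the rational ones. Put $X^\sim(s)=X(-s)^T$, which equals $X^*$ on the imaginary axis. Conditions on the axis hold almost everywhere, and $\|\cdot\|_\infty$ is the essential supremum there of the spectral norm. The numerical radius is $w(Z)=\max_{|x|=1}|x^*Zx|$, and $\|X\|_w$ is the essential supremum of $w(X(j\omega))$. Recall that
\begin{equation}\label{eq:w}
\tfrac12\|Z\|\le w(Z)\le\|Z\|,\qquad 2w(Z)=\max_{\psi\in\mathbb R}\|Z+e^{j\psi}Z^*\|.
\end{equation}

Let $\He Z=(Z+Z^*)/2$ and $\Sk Z=(Z-Z^*)/(2j)$. As in \cite{phase}, we measure the phase of a matrix through its numerical range. For $0\le\phi<\pi/2$, set
\[
\Sec_\phi=\{Z:\ \He Z\succeq0,\ \ \pm\Sk Z\preceq\tan\phi\,\He Z\}.
\]
This closed convex cone is invariant under congruence and inversion. The cone $\Sec_0$ consists of the positive semidefinite Hermitian matrices, and $\|I-Z\|\le\sin\theta$ implies $Z\in\Sec_\theta$. If $Z\in\Sec_\theta$ and $W=\He Z\succ0$, then $Z=W^{1/2}(I+jS)W^{1/2}$ with $S=S^*$ and $\|S\|\le\tan\theta$. Hence
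\begin{equation}\label{eq:inv}
\cos^2\theta\,W^{-1}\preceq\He(Z^{-1})\preceq W^{-1}.
\end{equation}

We use four classical facts.
\begin{itemize}
\item[F1)] A real polynomial matrix $X=X^\sim$ that is positive definite on the axis equals $E^\sim E$, where $E$ is a real square polynomial matrix and $\det E$ is Hurwitz \cite{youla}. Replacing $s$ by $-s$ gives a second factor whose determinant has all its roots in $\Re s>0$.
\item[F2)] If $\Phi\in\RH$ is square, $\Phi^\sim\Phi=I$, and $\det\Phi$ has degree $N$, then $\Phi$ has a minimal realization of order $N$ with both Gramians equal to $I$ \cite{glover}.
\item[F3)] The distance of an $\mathcal L_\infty$ matrix function with real impulse response from $\Hi$ is the norm of its Hankel operator (Nehari's theorem, see \cite{peller}).
\item[F4)] Let $g-I$ be the transform of a real integrable matrix function, with $\He g(j\omega)\succ0$ for all $\omega$. Then $g=GG_+$, where $G^{\pm1}-I$ and $G_+^{\pm1}-I$ are transforms of real integrable functions supported on $(-\infty,0]$ and $[0,\infty)$, respectively \cite{gk}.
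\end{itemize}

\subsection{Problem Statement}\label{sec:problem}
\begin{assumption}\label{ass}
The plant $P\in\RH^{n_y\times n_u}$ has rank $r\ge1$ over $\mathbb R(s)$, and $\rank P(j\omega)=r$ for every real $\omega$.
\end{assumption}
This assumption is in force throughout. The plant may be strictly proper, non-square or singular. Let $\Delta$ be a Hurwitz common denominator of $P$. The Smith form gives
\begin{equation}\label{eq:smith}
\Delta P=U_{R1}\Lambda_+\Lambda_-V_{R1}.
\end{equation}
Here $U_{R1}$ consists of $r$ columns of a unimodular matrix, and $V_{R1}$ of $r$ rows of another. The diagonal polynomial matrices $\Lambda_+$ and $\Lambda_-$ have their roots in $\Re s>0$ and $\Re s<0$, respectively. The largest degree $n_F$ of an $r\times r$ minor of $U_{R1}$ is the sum of the Forney indices of $\mathrm{Im}_{\mathbb R(s)}(P)$, that is, of the column degrees of a minimal basis \cite{forney}. Define
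\[
N=\deg\det\Lambda_++n_F .
\]
If $r=n_y$, then $n_F=0$ and $N$ is the number of RHP zeros.

Let $\Pi(j\omega)$ be the orthogonal projection onto the range of $P(j\omega)$. A reference $Y_d$ has the reachable part $\Pi Y_d$ and the residual $(I-\Pi)Y_d$. An \textit{inverse with preview $\tau>0$} is a filter $\Xi$ such that $(s+1)^{-k}e^{-s\tau}\Xi\in\Hi$ for some $k\ge0$, and such that the response $T=P\Xi$ is bounded on the axis and satisfies $T=T\Pi$. Let $\mathcal T_\tau$ be the set of these responses.

\begin{remark}
The factor $(s+1)^{-k}$ lets the inverse use finitely many derivatives of the reference, as it must for a strictly proper plant. The filter need not be rational. The condition $T=T\Pi$ says that the residual is ignored. It is a frequency-wise form of the property used in the proof of \cite[Theorem 5]{kt}. It holds automatically if $r=n_y$, and also if $T$ is Hermitian on the axis.
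\end{remark}

The best \textit{error}, and the best \textit{gain ripple} at phase error $\phi$, are
\begin{align*}
\eps(\tau)&=\inf\{\|T-\Pi\|_\infty:\ T\in\mathcal T_\tau\},\\
\kappa(\tau,\phi)&=\inf\{\kappa:\ \text{some }T\in\mathcal T_\tau\text{ has }T\in\Sec_\phi\text{ and }\Pi\preceq\He T\preceq\kappa\Pi\text{ on the axis}\}.
\end{align*}
The case $\phi=0$ is multivariable ZPET, in which $T(j\omega)$ is Hermitian and $\kappa$ is the ratio of its extreme gains on the image. Let $\eps_0(\tau)$ be the best error among responses that are Hermitian on the axis. Rescaling $T$ gives
\begin{equation}\label{eq:e0}
\eps_0(\tau)=\frac{\kappa(\tau,0)-1}{\kappa(\tau,0)+1}.
\end{equation}

\begin{problem}\label{pr}
A response with error at most $\sin\theta$ has phase error at most $\theta$. Given $\eps(\tau)\le\sin\theta$ and $\phi<\theta$, how large can $\kappa(\tau,\phi)$ be, and how much does additional preview help?
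\end{problem}

\section{Main Results}\label{sec:main}
\subsection{Reduction to a Square Inner Matrix}
Put $M=U_{R1}\Lambda_+$, which has full column rank in $\Re s\le0$. By F1, $M^\sim M=E^\sim E=E_a^\sim E_a$, where the roots of $\det E$ and $\det E_a$ lie in the open left and right half-planes, respectively. Both determinants have degree $N$ by the Cauchy--Binet formula. Define
\[
\Phi=E_aE^{-1},\qquad \Psi=ME_a^{-1}.
\]
Then $\Phi$ is square and inner of degree $N$, $\Psi^\sim\Psi=I$, and $\Psi\Psi^\sim=\Pi$. Let $(A_\Phi,B_\Phi,C_\Phi,D_\Phi)$ be the realization of $\Phi$ given by F2.

\begin{theorem}\label{th:red}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:param}
\mathcal T_\tau=\{\Psi g\Psi^\sim:\ g\in e^{s\tau}\Phi\Hi^{r\times r}\}.
\end{equation}
If $N=0$, then $\Pi\in\mathcal T_\tau$. If $N\ge1$, then $\eps(\tau)=\|e^{A_\Phi\tau}\|\in(0,1)$. In either case,
\begin{equation}\label{eq:sens}
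\eps(t)^2\le\eps(\tau)^2+N\log(\tau/t),\qquad 0<t\le\tau.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:smith}, $P=\Psi\Phi P_o$ with $P_o=E\Lambda_-V_{R1}/\Delta$. Since $V_{R1}$ has a polynomial right inverse, $P_o$ has a rational right inverse $P_o^R$ with no finite pole in $\Re s\ge0$. The matrix $\Psi^\sim\in\RH$ has full row rank in $\Re s\ge0$ and at infinity, so it has a right inverse in $\RH$.

For $h\in\Hi$, the inverse $\Xi=e^{s\tau}P_o^Rh\Psi^\sim$ has the response $\Psi e^{s\tau}\Phi h\Psi^\sim$. Conversely, let $T=P\Xi\in\mathcal T_\tau$ and $Y=e^{-s\tau}P_o\Xi$. Then $Y$ is analytic with at most polynomial growth in $\Re s>0$ and is bounded on the axis, so $Y\in\Hi$. The condition $T=T\Pi$ gives $Y=h\Psi^\sim$ with $h=Y\Psi$. Multiplying by the stable right inverse of $\Psi^\sim$ shows that $h\in\Hi$. This proves \eqref{eq:param} and the claim for $N=0$.

It follows that $\eps(\tau)$ is the distance of $e^{-s\tau}\Phi^\sim$ from $\Hi$. The adjoint of its Hankel operator has the kernel $C_\Phi e^{A_\Phi t}e^{A_\Phi\tau}e^{A_\Phi t'}B_\Phi$. Both Gramians are $I$, so F3 gives $\eps(\tau)=\|e^{A_\Phi\tau}\|$. For a unit vector $x$ and $0\le t\le\tau$,
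\[
|e^{A_\Phi t}x|^2-|e^{A_\Phi\tau}x|^2=\int_t^\tau|C_\Phi e^{A_\Phi v}x|^2\,dv .
\]
Taking $t=0$ and using observability gives $\eps(\tau)<1$. The squared Frobenius norm of $C_\Phi e^{A_\Phi v}$ is nonincreasing in $v$, because $e^{A_\Phi v}$ is a contraction semigroup. Its integral over $[0,\infty)$ is $N$, so it is at most $N/v$. This proves \eqref{eq:sens}.
\end{proof}

The formula for $\eps(\tau)$ is of the kind known in preview control \cite{mirkin,middleton}. From now on we work with $g$ in place of $T$ and with $I$ in place of $\Pi$. This changes neither errors, phases nor ripples.

We also need the quotient space $\mathcal X=\Hi^{r\times r}/\Phi\Hi^{r\times r}$. Since $(\det\Phi)\Hi\subseteq\Phi\Hi$, the class $[R]\in\mathcal X$ is a linear function of finitely many Taylor coefficients of $R$ at the zeros of $\det\Phi$. Thus $\mathcal X$ is finite-dimensional. By Hermite interpolation, each class has a strictly proper representative in $\RH$. A function $g=I-e^{s\tau}R$ occurs in \eqref{eq:param} exactly when $R\in\Hi$ and $[R]=[e^{-s\tau}I]$.

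\subsection{Trading Phase for Gain}
\begin{theorem}\label{th:up}
Fix $\bar\theta<\pi/2$. There is a constant $C$, depending only on $\bar\theta$, with the following property. If $P$ satisfies Assumption~\ref{ass}, $0\le\phi<\theta\le\bar\theta$, and $\eps(\tau)<\sin\theta$, then
\[
\kappa(\tau+\delta,\phi)\le C\,(\tau/\delta)^{4(\theta-\phi)/\pi},\qquad 0<\delta\le\tau.
\]
\end{theorem}
\begin{proof}
The constants in $\lesssim$ and $\asymp$ depend only on $\bar\theta$. We write a good response as $GFG^\sim$, where $G$ carries the zeros and $F$ carries the phase. We then replace $F$ by a function with smaller phase.

\textit{Step 1: Factorization.}
Choose $R_0$ with $[R_0]=[e^{-s\tau}I]$ and $\|R_0\|_\infty<\sin\theta$. Take its $n$th Fej\'er mean in the variable $(1-s)/(1+s)$ and multiply by $n/(s+n)$. These strictly proper elements of $\RH$ have norm at most $\|R_0\|_\infty$ and converge to $R_0$ locally uniformly. Their classes therefore converge to $[R_0]$. A small correction gives a strictly proper $R\in\RH$ with $[R]=[R_0]$ and $\|R\|_\infty<\sin\theta$.

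Apply F4 to $g=I-e^{s\tau}R$, and put $F=G_+(G^\sim)^{-1}$. Then
\begin{equation}\label{eq:fact}
g=GFG^\sim,\qquad G=gG_+^{-1}\in e^{s\tau}\Phi\Hi,\qquad F,\,G^\sim\in\Hi .
\end{equation}
The middle formula extends $G$ to an entire function. On the axis, $F=G^{-1}gG^{-*}$ lies in $\Sec_\theta$ and $W=\He F$ is uniformly positive definite. By the Poisson formula, both properties hold throughout $\Re s\ge0$.

\textit{Step 2: $G$ varies slowly.} We claim that
\begin{equation}\label{eq:slow}
\|G'(s_0)G(s_0)^{-1}\|\lesssim\tau,\qquad s_0\in j\mathbb R .
\end{equation}
Let $q=\sqrt{\sin\bar\theta}$ and $\sigma=\tau^{-1}\log(1/q)$. On the line $\Re s=\sigma$ we have $\|I-g\|\le q$. The variable $\zeta=(s-s_0)/(2\sigma+s_0-s)$ maps $\Re s<\sigma$ onto the unit disc. For a unit vector $x$, put
\[
a=G\,G(s_0)^{-1}x,\qquad b=G_+^{-1}G(s_0)^{-1}x .
\]
Then $a$ is bounded and analytic inside the disc, $b$ is bounded and analytic outside it, and $a=gb$ on the circle. The constant term of $a$ is $x$. Only constant terms contribute to the normalized $\mathcal L_2$ inner product $\langle a,b\rangle$, so
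\[
(1-q)\|b\|_2^2\le\Re\langle gb,b\rangle=\Re\langle a,b\rangle\le\|b\|_2 .
\]
Hence $\|a\|_2\le(1+q)/(1-q)$. The coefficient of $\zeta$ in $a$ is $2\sigma G'(s_0)G(s_0)^{-1}x$, which proves \eqref{eq:slow}.

\textit{Step 3: Growth of $W$.}
Fix $x\ne0$. Put $f=x^*Fx$ and $u(h,\omega)=\Re f(h+j\omega)$. Since $|\arg f|\le\theta$, the function $f^{\pi/(2\theta)}$ has nonnegative real part. The Schwarz--Pick lemma then gives $|f'/f|\le2\theta/(\pi\Re s)$. Therefore, for $0<h\le h'$,
\begin{equation}\label{eq:harnack}
\cos\theta\,(h/h')^{2\theta/\pi}\le\frac{u(h',\omega)}{u(h,\omega)}\le\sec\theta\,(h'/h)^{2\theta/\pi}.
\end{equation}

We next compare $h=1/\tau$ with the boundary. We have $u(0,\omega)\asymp|x^*G(j\omega)^{-1}|^2$. The row vector $y=x^*G^{-1}$ satisfies $y'=-yG'G^{-1}$. By \eqref{eq:slow}, $u(0,\omega+t)\asymp u(0,\omega)$ for $|t|\le\ell h$, whenever $\ell$ depends only on $\bar\theta$. The Poisson formula
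\[
u(h,\omega)=\int_{\mathbb R}\frac{h}{\pi(h^2+t^2)}\,u(0,\omega+t)\,dt
\]
thus gives $u(h,\omega)\gtrsim u(0,\omega)$. For $|t|\ge\ell h$, the Poisson kernel at height $h$ is at most $2/\ell$ times the kernel at height $\ell h$. By \eqref{eq:harnack}, this part of the integral is at most
\[
(2/\ell)\,u(\ell h,\omega)\le2\sec\bar\theta\;\ell^{2\bar\theta/\pi-1}u(h,\omega).
\]
Choose $\ell\ge1$ so that this is at most $u(h,\omega)/2$. The remaining part is $\lesssim u(0,\omega)$. Hence $u(1/\tau,\omega)\asymp u(0,\omega)$.

Finally, Harnack's inequality bounds the ratio of $u(1/\delta,\nu)$ and $u(1/\delta,\omega)$, in either order, by $(1+\delta|\omega-\nu|)^2$. Put $H_\nu=W(1/\delta+j\nu)$. The three comparisons hold for every $x$, and together they give
\begin{equation}\label{eq:comp}
K^{-1}W(j\omega)\preceq H_\nu\preceq K\,W(j\omega),\qquad
K=C_1(\tau/\delta)^{2\theta/\pi}(1+\delta|\omega-\nu|)^2,
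\end{equation}
where $C_1\ge1$ depends only on $\bar\theta$.

\textit{Step 4: Reducing the phase near one frequency.}
Let $\lambda=\phi/\theta$. Using principal powers, define
\[
F_\nu(s)=H_\nu^{1/2}Z^\lambda H_\nu^{1/2},\qquad Z=H_\nu^{-1/2}F(s)H_\nu^{-1/2}.
\]
This is the weighted geometric mean of accretive matrices \cite{drury,rmf}; we verify the properties that we need. It is analytic in $\Re s>0$, continuous up to the axis, and bounded uniformly in $s$ and $\nu$. We claim that, at $s=j\omega$,
\begin{equation}\label{eq:mean}
F_\nu\in\Sec_\phi,\qquad
\cos^2\theta\,K^{\lambda-1}W\preceq\He F_\nu\preceq\sec^2\theta\,K^{1-\lambda}W .
\end{equation}
For $\lambda=0$ this follows from \eqref{eq:comp}. For $0<\lambda<1$, use
\begin{equation}\label{eq:power}
Z^\lambda=\frac{\sin\pi\lambda}{\pi}\int_0^\infty(I+tZ^{-1})^{-1}t^{\lambda-1}dt,
\end{equation}
which holds for any matrix with no eigenvalue in $(-\infty,0]$. Thus $F_\nu$ is the same integral with $(H_\nu^{-1}+tF^{-1})^{-1}$ in place of $(I+tZ^{-1})^{-1}$. By \eqref{eq:comp} and two applications of \eqref{eq:inv},
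\[
\frac{\cos^2\theta}{K+t}\,W\preceq\He\bigl[(H_\nu^{-1}+tF^{-1})^{-1}\bigr]\preceq\frac{\sec^2\theta}{K^{-1}+t}\,W .
\]
Integration gives the inequalities in \eqref{eq:mean}. Next, $\Sk(e^{j\theta}Z)\succeq0$, and inversion reverses the sign of a semidefinite $\Sk$. Applying \eqref{eq:power} to $e^{j\theta}Z$ therefore gives $\Sk(e^{j\phi}Z^\lambda)\succeq0$. In the same way $\Sk(e^{-j\phi}Z^\lambda)\preceq0$. Hence $F_\nu\in\Sec_\phi$.

\textit{Step 5: Joining the frequencies.}
Define
\[
k(s)=c_0\delta\left(\frac{\sinh(\delta s/4)}{\delta s/4}\right)^4,\qquad
Y(s)=\int_{\mathbb R}k(s-j\nu)F_\nu(s)\,d\nu,
\]
where the absolute constant $c_0$ makes $\int k(j\nu)d\nu=1$. We have $\int|k(s-j\nu)|d\nu\lesssim e^{\delta\Re s}$ for $\Re s\ge0$, and $H_{-\nu}=\overline{H_\nu}$. Hence $Y\in e^{s\delta}\Hi$, and \eqref{eq:fact} gives
\[
\tilde g=GYG^\sim\in e^{s(\tau+\delta)}\Phi\Hi .
\]
On the axis $k\ge0$, so $Y$ and $\tilde g$ lie in $\Sec_\phi$. The two integrals $\int k(j\nu)(1+\delta|\nu|)^{\pm2}d\nu$ are finite positive absolute constants. By \eqref{eq:mean} and $GWG^*=\He g$,
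\[
\Gamma^{-1}\He g\preceq\He\tilde g\preceq\Gamma\He g,\qquad \Gamma\lesssim(\tau/\delta)^{2(\theta-\phi)/\pi}.
\]
The eigenvalues of $\He g$ lie in $[1-\sin\bar\theta,\,1+\sin\bar\theta]$. A positive multiple of $\tilde g$ therefore has ripple $\lesssim\Gamma^2$.
\end{proof}

\subsection{Plants That Force the Ripple}
\begin{theorem}\label{th:low}
Fix $0\le\phi<\theta<\pi/2$. There are $c>0$ and $d_0\ge3$ such that, for every odd $d\ge d_0$, some strictly proper scalar plant satisfying Assumption~\ref{ass} has
\[
N=8d\lceil4\log d\rceil,\qquad \eps(d)\le\sin\theta,\qquad \kappa(d+\tfrac12,\phi)\ge c\,d^{4(\theta-\phi)/\pi}.
\]
\end{theorem}
\begin{proof}
Implied constants depend only on $\theta$ and $\phi$. Put $m=\lceil4\log d\rceil$, $L=4m$ and $\zeta=e^{-s}$.

\textit{Step 1: The plant.} Define
\[
g(s)=\cos^2\theta+\frac4\pi\sin\theta\cos\theta\sum_{1\le i\le d,\ i\text{ odd}}\Bigl(1-\frac{i}{d+1}\Bigr)\frac{\sinh (is)}{i}.
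\]
Then $g(j\omega)=\cos\theta\,(\cos\theta+j\mu(\omega)\sin\theta)$, where $\mu$ is a Fej\'er mean of $\sgn\sin\omega$. Since $|\mu|\le1$, on the axis we have
\[
|1-g|\le\sin\theta,\qquad \cos^2\theta\le|g|\le1,\qquad|\arg g|\le\theta .
\]
The Fej\'er kernel is $O(1/(dt^2))$ for $|t|\le\pi$. Hence $|\mu-\sgn\sin\omega|\lesssim1/(d|\sin\omega|)$, and so
\begin{equation}\label{eq:square}
|\arg g(j\omega)-\theta\sgn\sin\omega|\lesssim\frac1{d|\sin\omega|}.
\end{equation}

The function $p(\zeta)=\zeta^dg$ is a real polynomial of degree $2d$, with coefficients of modulus at most one. It has exactly $d$ zeros in the unit disc, because $\Re g>0$ on the circle. For $0\le\zeta\le1$, dropping the nonnegative terms with $i<d$ gives
\begin{equation}\label{eq:ray}
p(\zeta)\ge\zeta^d\cos^2\theta+\frac{2\sin\theta\cos\theta}{\pi d(d+1)}(1-\zeta^{2d})\gtrsim d^{-2}.
\end{equation}
So $g$ has $2Ld$ zeros in $\{\Re s>0,\ |\Im s|<2\pi L\}$, symmetric under conjugation. Let $\Phi$ be their real Blaschke product, with multiplicities, and let $P=\Phi/(s+1)$. This plant has the stated $N$. Since $g\in e^{ds}\Phi\Hi$, it has $\eps(d)\le\sin\theta$.

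Now let $T\in e^{(d+1/2)s}\Phi\Hi$ satisfy $|\arg T|\le\phi$ and $1\le\Re T\le\kappa$ on the axis. We must bound $\kappa$ from below. As $4(\theta-\phi)/\pi<2$, we may assume $\kappa\le d^2$.

\textit{Step 2: Making $T$ periodic.} Let
\[
k(s)=c_m\left(\frac{\sinh(s/(8m))}{s/(8m)}\right)^{2m},\qquad
\bar T(s)=\sum_{n\in\mathbb Z}(kT)(s+2\pi jn).
\]
The function $k$ has exponential type $1/4$. By Poisson summation, $\sum_nk(j\omega+2\pi jn)$ is constant, and we choose $c_m$ to make it one. Taking $\omega=0$ shows that $c_m\le1$. By convexity, $|\arg\bar T|\le\phi$ and $1\le\Re\bar T\le\kappa$ on the axis.

The sum $\bar T$ is $2\pi j$-periodic and grows at most like $e^{(d+3/4)\Re s}$. Hence $\zeta^d\bar T$ has a removable singularity at $\zeta=0$ and is bounded and analytic in the disc. Write
\[
f=\bar T/g=\zeta^d\bar T/p=f_++f_-,
\]
where $f_-$ is the sum of the principal parts at the zeros of $p$ in the disc. Then $f_+$ is bounded and analytic there.

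\textit{Step 3: The principal parts are small.}
On the half-strip $\Sigma=\{\Re s>0,\ 0\le\Im s\le2\pi\}$, split $\bar T=T_1+T_2$, where $T_1$ collects the terms with $-L\le n<L$. By the choice of $\Phi$, the quotient $T_1/g$ has no pole in $\Sigma$. Since $|k(s)|\le e^{\Re s/4}(8m/|s|)^{2m}$, the values of $|k|$ in the remaining terms sum to at most
\[
2e^{\Re s/4}\sum_{n\ge L}\Bigl(\frac{L}{\pi n}\Bigr)^{2m}\le10\,\pi^{-2m}e^{\Re s/4}\le10\,d^{-8}e^{\Re s/4}.
\]
Together with $|T|\lesssim d^2e^{(d+1/2)\Re s}$ and \eqref{eq:ray}, this gives
\begin{equation}\label{eq:tail}
|T_2/g|\lesssim d^{-4}e^{3\Re s/4}\quad\text{on }\partial\Sigma .
\end{equation}

For $n\ge1$, integrate $fe^{-ns}$ around $\partial\Sigma$. The horizontal sides cancel by periodicity. The modulus of the integral is therefore $2\pi$ times that of the coefficient of $\zeta^{-n}$ in $f_-$ on the circle. The term $T_1/g$ contributes zero by Cauchy's theorem, as it grows at most like $e^{3\Re s/4}$. By \eqref{eq:tail}, all these coefficients are $O(d^{-4})$.

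Now $pf_-$ is a polynomial of degree less than $2d$, and its coefficients are $O(d^{-3})$. Since $|p|\ge\cos^2\theta$ on the circle, $|f_-|\lesssim d^{-2}$ there.

\textit{Step 4: From phase to gain.}
On the circle $|f|\ge1$, so $f_+=f\,(1+O(d^{-2}))$. For large $d$, the boundary values of $f_+$ lie in a set
\[
\mathcal A=\{z:\ \tfrac12\le|z|\le C_2\kappa,\ |\arg z|\le\beta\},\qquad\beta<\pi,
\]
where $C_2$ depends only on $\theta$ and $\phi$. The complement of $\mathcal A$ is connected. By Runge's theorem, each point outside $\mathcal A$ admits a polynomial whose modulus there exceeds its maximum on $\mathcal A$. The maximum principle thus shows that $f_+$ maps the whole disc into $\mathcal A$.

Consequently $\log f_+=u+jv$, with the principal branch, is bounded and analytic. The oscillation of $u$ is at most $\log(2C_2\kappa)$. By \eqref{eq:square},
\begin{equation}\label{eq:v}
-v(e^{-j\omega})\sgn\sin\omega\ge\theta-\phi-O\Bigl(\frac1{d|\sin\omega|}\Bigr).
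\end{equation}
Put $a=(d-1)/(d+1)$. Comparing Fourier coefficients gives
\[
u(a)-u(-a)=-\frac2\pi\int_{-\pi}^{\pi}v(e^{-j\omega})\,q(\omega)\,d\omega,\qquad
q(\omega)=\sum_{n\ge1\text{ odd}}a^n\sin n\omega=\frac{a(1+a^2)\sin\omega}{|1-a^2e^{2j\omega}|^2}.
\]
The kernel $q$ has the sign of $\sin\omega$, and
\[
\int_{-\pi}^\pi|q|\,d\omega=2\log\frac{1+a}{1-a}=2\log d,\qquad
\int_{-\pi}^\pi\frac{|q|}{|\sin\omega|}\,d\omega=\frac{2\pi a}{1-a^2}\le\frac{\pi d}2 .
\]
With \eqref{eq:v}, this yields $\log(2C_2\kappa)\ge\frac4\pi(\theta-\phi)\log d-O(1)$.
\end{proof}

\subsection{The Gain--Phase Law}
We can now answer Problem~\ref{pr}.

\begin{theorem}\label{th:law}
Fix $0\le\phi<\theta<\pi/2$ and put $\gamma=4(\theta-\phi)/\pi$. For $n\ge2$ and $0\le\rho\le1$, let $\mathcal K(n,\rho)$ be the supremum of $\kappa((1+\rho)\tau,\phi)$ over all $\tau>0$ and all plants, of any size and rank, that satisfy Assumption~\ref{ass}, $N\le n$ and $\eps(\tau)\le\sin\theta$. Then, with $1/0=\infty$,
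\begin{equation}\label{eq:law}
c\,\min\Bigl\{\frac n{\log n},\frac1\rho\Bigr\}^{\gamma}\le\mathcal K(n,\rho)\le C\,\min\Bigl\{n\log n,\frac1\rho\Bigr\}^{\gamma}.
\end{equation}
The constants $c,C>0$ depend only on $\theta$ and $\phi$. Scalar plants suffice for the lower bound.
\end{theorem}
\begin{proof}
Let $\bar\theta=(\theta+\pi/2)/2$. For $\rho>0$, apply Theorem~\ref{th:up} with $\delta=\rho\tau$ and with angles decreasing to $\theta$. This gives $\mathcal K\le C\rho^{-\gamma}$.

For the bound in $n$, we first give up a little preview and then spend it. Put
\[
\delta=\frac{\eta\tau}{n\log n},\qquad\theta'=\theta+(\bar\theta-\theta)\frac{\log2}{\log n}\le\bar\theta,
\]
with $0<\eta\le1/2$, so that $\delta\le\tau/2$. By \eqref{eq:sens},
\[
\eps(\tau-\delta)^2\le\sin^2\theta+2\eta/\log n .
\]
The derivative of $\sin^2$ has a positive minimum on $[\theta,\bar\theta]$. Hence some $\eta$, depending only on $\theta$, ensures $\eps(\tau-\delta)<\sin\theta'$. Theorem~\ref{th:up}, applied at preview $\tau-\delta$, gives
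\[
\kappa(\tau,\phi)\le C\,(\eta^{-1}n\log n)^{\gamma+4(\theta'-\theta)/\pi}\le C'(n\log n)^\gamma,
\]
because $\theta'-\theta=O(1/\log n)$. Since $\kappa$ is nonincreasing in the preview, the upper bound follows.

For the lower bound, put $x=\min\{n/\log n,1/\rho\}$. If $x<40(d_0+2)$, use $\kappa\ge1$. Otherwise let $d$ be the largest odd integer not exceeding $x/40$. The plant of Theorem~\ref{th:low} then has $N\le40d\log d\le n$. With $\tau=d$ we also have $(1+\rho)\tau\le d+1/2$, so $\mathcal K\ge cd^\gamma\ge c'x^\gamma$.
\end{proof}

\begin{corollary}\label{cor}
For every $e\in(0,1)$, there are scalar plants satisfying Assumption~\ref{ass} with $\eps(1)\le e$ and $\eps_0(1)$ arbitrarily close to one.
\end{corollary}
\begin{proof}
Take $\sin\theta=e$ and $\phi=0$ in Theorem~\ref{th:low}, rescale time by $d$, and use \eqref{eq:e0}.
\end{proof}

\begin{remark}
The zero input has error one. Thus the best zero-phase inverse can be almost useless on a plant that has an accurate inverse with the same preview. In engineering units, \eqref{eq:law} says that each degree of phase removed costs asymptotically $4/9$~dB of worst-case ripple per decade of $N$. With any fixed percentage of extra preview, the cost is bounded independently of $N$.
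\end{remark}

\subsection{Long Preview}
For a fixed plant, the loss in Corollary~\ref{cor} does not persist as the preview grows. Define
\[
\eps_w(\tau)=\inf\{\|T-\Pi\|_w:\ T\in\mathcal T_\tau\}.
\]
By \eqref{eq:w}, $\eps/2\le\eps_w\le\eps$. If $r=1$, then $\eps_w=\eps$ by \eqref{eq:param}.

\begin{theorem}\label{th:long}
Let $P$ satisfy Assumption~\ref{ass} with $N\ge1$. Then
\[
\lim_{\tau\to\infty}\eps_0(\tau)/\eps_w(\tau)=2 .
\]
In particular, $\limsup_{\tau\to\infty}\eps_0/\eps\le2$, and $\eps_0/\eps\to2$ if $r=1$.
\end{theorem}
\begin{proof}
Give $\mathcal X$ the quotient norm $|\cdot|$ induced by $\|\cdot\|_w$. It is attained, by Montel's theorem, and $\eps_w(\tau)=|[e^{-s\tau}I]|$. For $R\in\Hi$, put
\[
k_\tau(\nu)=\frac{1-\cos\tau\nu}{\pi\tau\nu^2},\qquad R_\tau(s)=\int_{\mathbb R} k_\tau(\nu)R(s-j\nu)\,d\nu .
\]
The kernel is a probability density whose Fourier transform is supported in $[-\tau,\tau]$. Hence $\|R_\tau\|_w\le\|R\|_w$, and the impulse response of $R_\tau$ is supported in $[0,\tau]$. In particular, $e^{-s\tau}R_\tau^\sim\in\Hi$.

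By Cauchy's estimates, the derivatives that determine $[R]$ are bounded and Lipschitz on the relevant vertical lines, uniformly for $\|R\|_w\le1$. Since $k_\tau$ concentrates at zero, there is $\eta_\tau\to0$, independent of $R$, with
\begin{equation}\label{eq:eta}
|[R_\tau]-[R]|\le\eta_\tau\|R\|_w .
\end{equation}

\textit{Upper bound.} Given $\xi\in\mathcal X$, choose a representative with $\|R\|_w=|\xi|$, and set $S=e^{s\tau}R_\tau+e^{-s\tau}R_\tau^\sim$. Then $S\in e^{s\tau}\Hi$ is Hermitian on the axis, and $\|S\|_\infty\le2|\xi|$ by \eqref{eq:w}.

Because $\Phi\Hi$ is a right ideal, $|[e^{-s\tau}X]|\le\eps(\tau)\|X\|_\infty$ for all $X\in\Hi$. Taking $X=e^{-s\tau}R_\tau^\sim$ and using \eqref{eq:eta}, we obtain
\[
|[e^{-s\tau}S]-\xi|\le q_\tau|\xi|,\qquad q_\tau=\eta_\tau+2\eps(\tau)\to0 .
\]
Start with $\xi=[e^{-s\tau}I]$, repeat the construction on the successive remainders, and sum. For large $\tau$, this gives a Hermitian $S\in e^{s\tau}\Hi$ with $I-S\in e^{s\tau}\Phi\Hi$ and $\|S\|_\infty\le2\eps_w/(1-q_\tau)$. Hence $\eps_0\le2\eps_w/(1-q_\tau)$.

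\textit{Lower bound.} Let $I-S\in e^{s\tau}\Phi\Hi$ be Hermitian on the axis, and put $R=e^{-s\tau}S$. Then $[R]=[e^{-s\tau}I]$ and $R^\sim=e^{2s\tau}R$. The impulse response of $R$ is therefore supported in $[0,2\tau]$.

The function $\nu\mapsto k_\tau(\omega-\nu)R(j\nu)$ is continuous and $O(\nu^{-2})$. Its inverse Fourier transform is supported in $[-\tau,3\tau]$, which meets $2\tau\mathbb Z$ only at $0$ and $2\tau$. Poisson summation over $\nu_n=\nu_0+n\pi/\tau$ gives
\[
\frac\pi\tau\sum_{n\in\mathbb Z}k_\tau(\omega-\nu_n)R(j\nu_n)=R_\tau(j\omega)+e^{-2j\tau\nu_0}R_\tau(j\omega)^* .
\]
The weights on the left are nonnegative and sum to one. As $\nu_0$ is arbitrary, \eqref{eq:w} gives $2\|R_\tau\|_w\le\|S\|_\infty$. By \eqref{eq:eta}, $\eps_w\le(\frac12+\eta_\tau)\|S\|_\infty$. Taking the infimum over $S$ completes the proof.
\end{proof}

\section{Numerical Examples}\label{sec:ex}
All values below come from closed formulas.

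\begin{example}
The $2\times2$ nominal plant of \cite[Example 1]{kt} has one RHP zero, at $s=1$. Thus $N=1$ and $\eps(\tau)=e^{-\tau}$. The zero-phase choice $g=(1-\cosh s\tau/\cosh\tau)I$ has error $1/\cosh\tau$.

This is optimal. Let $y$ be a real unit vector with $y^T\Phi(1)=0$. For any admissible Hermitian $g$, the function $y^T(I-g)y$ is entire of type at most $\tau$, is real on the axis, and equals one at $s=1$. The Duffin--Schaeffer inequality bounds such a function by $\cosh(\tau\Re s)$ times its supremum on the axis \cite{ds}. Hence $\eps_0=1/\cosh\tau$ and $\kappa(\tau,0)=\coth^2(\tau/2)$. At $\tau=1$, zero phase raises the error from $0.368$ to $0.648$.
\end{example}

\begin{example}
The underactuated plant of \cite[Example 2]{kt} is
\[
P(s)=\frac{s-10}{(s+1)(s+2)}\begin{bmatrix}s+5\\1\end{bmatrix}.
\]
It has one RHP zero and $n_F=1$, so $N=2$. Since $M^\sim M=(100-s^2)(26-s^2)$, the zeros of $\Phi$ are $10$ and $z=\sqrt{26}$. We may take $A_\Phi=\left[\begin{smallmatrix}-z&0\\-2\sqrt{10z}&-10\end{smallmatrix}\right]$. Theorems~\ref{th:red} and~\ref{th:long} give, as $\tau\to\infty$,
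\[
\eps(\tau)\sim\frac{10+z}{10-z}\,e^{-z\tau}\approx3.08\,e^{-z\tau},\qquad\eps_0(\tau)\sim2\eps(\tau).
\]
The decay rate $z\approx5.10$ comes from the rotation of the image with frequency. It is about half the rate that the invariant zero alone would suggest.
\end{example}

\begin{example}
Coupling between channels can make zero phase nearly free. Let $b=(s-1)/(s+1)$, $0\le\alpha<\pi/2$, and
\[
P(s)=\frac1{s+1}\begin{bmatrix}b^2&-b\tan\alpha\\0&1\end{bmatrix}.
\]
We may take $\Psi=I$. Then $[R]=0$ exactly when $b^2$ divides $[\,1\ \ b\tan\alpha\,]R$. Hence $[e^{-s\tau}I]=e^{-\tau}([I]-2\tau[bI])$, and for large $\tau$ it suffices to compare the two quotient norms of $[bI]$.

Let $R$ represent $[bI]$ and put $D=\mathrm{diag}(b,1)$. The mean of $b^{-1}D^{-1}RD$ over $|b|=1$ is a real matrix $X$ with $X_{11}\cos\alpha+X_{21}\sin\alpha=\cos\alpha$. Averaging increases neither norm. Conversely, every such $X$ gives the representative $bDXD^{-1}$, with the same norms.

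The least $\|X\|$ is $\cos\alpha$. The symmetric and skew-symmetric parts of $X$ each have norm at most $w(X)$, so $\cos\alpha\le(1+\sin\alpha)w(X)$. Equality holds for a multiple of
\[
\begin{bmatrix}\cos\alpha&\sin\alpha-1\\\sin\alpha+1&-\cos\alpha\end{bmatrix},
\]
which is nilpotent with norm two and numerical radius one. By Theorem~\ref{th:long}, $\eps_0/\eps\to2/(1+\sin\alpha)$. Every limit in $(1,2]$ thus occurs for a $2\times2$ plant.
\end{example}

\section{Conclusion}\label{sec:conc}
For stable plants without imaginary-axis zeros, the worst-case cost of lowering the phase error of an inverse from $\theta$ to $\phi$ follows a power law with the sharp exponent $4(\theta-\phi)/\pi$. Non-square and singular plants obey the same bounds once the Forney indices of the image are counted with the RHP zeros. A fixed relative increase in preview makes the cost independent of that count. For a fixed plant and long preview, zero phase asymptotically at most doubles the error. The results concern nominal plants and unweighted errors, and the constants have not been optimized. At equal preview, the logarithmic gap in \eqref{eq:law} remains open.

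\end{document}
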